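# How Dependence between Augmentations affects Optimization for Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A data augmentation scheme is usually analyzed through its proxy loss, which depends only on the law of a single draw. In overparameterized linear regression, we fix the learning rates and the law of every draw, and ask what can be changed by making the draws dependent.

We find a necessary and sufficient Monro-Robbins type condition for some coupling of the draws to erase the initialization. For annealed Gaussian noise it gives a dichotomy. If it fails, no coupling has a limit that is independent of the initialization. If it holds, every interpolator with the rank of the labels is such a limit. With stable learning rates, a noise schedule $\sigma_t$ can lead to the minimum norm interpolator exactly when $\sum\sigma_t=\infty$, whereas independent draws require $\sum\sigma_t^2=\infty$. For decaying schedules, the best rate of convergence over all couplings is $t^{-2/3}$, whereas independent draws cannot beat $t^{-1/2}$.

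## 1 Introduction

In an overparameterized model, data augmentation helps to decide which minimizer of the training loss is found. Hanin and Sun [HS21] made this precise for linear regression by viewing augmented gradient descent as stochastic optimization of a sequence of proxy losses. They showed that slowly annealed input noise erases the initialization and leads to the minimum norm interpolator, at rates up to $t^{-1/3+\varepsilon}$.

Their proofs use independent draws, and their conditions involve only the law of each draw. In practice, augmentations are sometimes reused [C+19] or deliberately alternated [J24]. Such changes are invisible to the proxy losses. We therefore fix the learning rate and the law of the augmentation at every step, and ask two questions about the *couplings* of these laws:

1. When does some coupling erase the initialization, and how fast can the best one converge?
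2. Which limits can be obtained by changing the coupling alone?

Let $X\in\mathbb R^{n\times N}$ have rank $N<n$ and let $Y\in\mathbb R^{p\times N}$. Augmented gradient descent for the loss $\frac1N\|Y-WX\|_F^2$ is

$$W_{t+1}=W_t-\frac{2\eta_t}{N}(W_tX_t-Y)X_t^{\mathsf T},\qquad X_t=X+\sigma_tG_t,\qquad G_t\sim\mu. \tag{1.1}$$

A coupling is any joint law of $(G_t)_{t\ge0}$ with these marginals. It may not depend on $W_0$. Let $\eta_c=N/\|X\|_2^2$ be the stability threshold of plain gradient descent, and let $\delta_t=1-\eta_t/\eta_c$. Our contributions are as follows.

1. We give an explicit series whose divergence is necessary and sufficient for some coupling to erase the initialization (Theorem 3.1). Necessity holds for arbitrary augmentations of size $\sigma_t$. For sufficiently regular schedules the condition is
$$\sum_t \eta_t\sigma_t^2/\delta_t=\infty .$$
The factor $1/\delta_t$ comes from a resonance between alternating augmentations and the top mode of the Hessian.

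2. For Gaussian noise we determine all attainable limits (Theorem 4.1), all usable noise schedules (Theorem 4.2), and the optimal rate over all couplings (Theorem 4.3). For multiplicative jitter, alternating the sign of the perturbation is already enough to change the limit (Theorem 5.1).

## 2 Related Work

The closest work is [HS21]. For independent Gaussian noise with $\eta_t\to0$ and $\sigma_t\downarrow0$, it proves convergence in probability to the minimum norm interpolator when $\sum\eta_t\sigma_t^2=\infty$ and $\sum\eta_t^2\sigma_t^2<\infty$. The ridge form of the proxy loss goes back to [B95], and [L+22] identifies limits of proxy optima for other weak augmentations. SGD with a decaying explicit ridge penalty is analyzed in [KWD25] under martingale difference noise.

Several articles study dependent perturbations. Stochastic approximation with dependent inputs is classical [KY03]. In [LMD22], quasi-Monte Carlo augmentation accelerates the minimization of a fixed objective. The coupling in §4.2 uses the same principle of cancellation, together with antithetic sampling [HM56]. Anticorrelated noise in the weights favors flat minima [O+22], an effect that is absent when the Hessian is constant. Periodic covariate shift can make SGD with momentum diverge by resonance [B+22]. To our knowledge, no earlier work characterizes the thresholds, limits or rates that are possible over all couplings of an annealed augmentation.

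We also draw on some older ideas. Two nearly aligned reflections compose to a rotation of first order in their angle. This underlies the quadratic speedups of Grover search [G96] and of over-relaxed alternating projections [FG17], and it is the mechanism behind Theorem 4.2. Our necessity proof is in the spirit of the Hartman-Wintner theorem on square summable perturbations [HW55]. Lemma A.3 is a standard recursion estimate of the kind found in [C54].

## 3 Monro-Robbins for linear models under dependent augmentation

Let $K=X^{\mathsf T}X$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_N>0$ and a unit top eigenvector $v_1$. Let $P$ be the orthogonal projection onto $V_\perp=\ker X^{\mathsf T}$, the space of directions that plain gradient descent never updates. Put $h_t=2\eta_t/N$. The difference between two runs on the same augmented data is propagated by

$$\Phi_{t,s}=(I-h_{t-1}X_{t-1}X_{t-1}^{\mathsf T})\cdots(I-h_sX_sX_s^{\mathsf T}).$$

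We say that a scheme **forgets** if, for every $s$, $\Phi_{t,s}\to0$ in probability as $t\to\infty$.

We call $\mu$ **regular** if it is symmetric, $\mathbb E e^{c\|G\|^2}<\infty$ for some $c>0$, and $\mathbb E(u^{\mathsf T}Gv_1)^2>0$ for all nonzero $u\in V_\perp$. Our two examples are the following.

- **Additive Gaussian noise:** $G$ has i.i.d. standard Gaussian entries. This law is always regular.
- **Multiplicative jitter:** $G=\Delta X$, where $\Delta$ is diagonal with i.i.d. standard Gaussian entries. This law is regular if $Xv_1$ has no zero entry.

### 3.1 A necessary and sufficient condition

Define

$$\rho_t=|1-h_t\lambda_1|,\qquad \zeta_0=0,\qquad \zeta_{t+1}=\rho_t\zeta_t+h_t\lambda_1\sigma_t .$$

Thus $\zeta_t$ is the largest response of the top mode to perturbations of sizes $\sigma_0,\dots,\sigma_{t-1}$. We call a deterministic schedule **annealed** if $0<\eta_t<\eta_c$, $\sigma_t>0$, and $\sigma_t+\zeta_t\to0$. No monotonicity is required. The relevant series is

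$$\mathcal S=\sum_{t\ge0}\eta_t\sigma_t(\sigma_t+\zeta_t).$$

**Theorem 3.1.** *Let the schedule be annealed.*

*(a) If $\mathcal S<\infty$, then no sequence of random matrices $X_t$ with $\mathbb E\|X_t-X\|^2=O(\sigma_t^2)$ forgets. In fact, for each $\varepsilon>0$ there is an $s$ such that, with probability at least $1-\varepsilon$,*
$$|P\Phi_{t,s}u|\ge|u|/2\qquad\text{for all }t\ge s,\ u\in V_\perp .$$

*(b) If $\mathcal S=\infty$, then every regular $\mu$ has a coupling for which (1.1) forgets.*

The condition simplifies under mild assumptions on the schedule.

**Proposition 3.2.** *Suppose $0<\eta_t<\eta_c$, $0<\sigma_t=o(\delta_t)$ and $\sum\eta_t\delta_t=\infty$. Then the schedule is annealed. If moreover $\inf\delta_t>0$ or $\sigma_t/\delta_t$ is non-increasing, then*
$$\mathcal S=\infty\iff\sum_t\eta_t\sigma_t^2/\delta_t=\infty .$$

So when the learning rate stays away from $\eta_c$, the condition $\sum\eta_t\sigma_t^2=\infty$ of [HS21] is necessary for every coupling. Near $\eta_c$, it is not.

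### 3.2 The resonant coupling and its limit

We now describe the coupling in Theorem 3.1(b). It uses the data only through $\lambda_1$. Put $\kappa_t=1-\rho_t$. Divide time into blocks $I_k=[t_k,t_{k+1})$, where $t_0=0$ and $t_{k+1}$ is minimal subject to $\sum_{t\in I_k}\kappa_t\ge\frac12$.

On each block, start from $\xi_{t_k}=0$ and define deterministic signs by

$$\epsilon_t=\operatorname{sign}(\xi_t),\qquad \xi_{t+1}=\xi_t-h_t\lambda_1(\xi_t+\sigma_t\epsilon_t), \tag{3.1}$$

with $\operatorname{sign}(0)=1$. The **resonant coupling** draws i.i.d. matrices $Z_k\sim\mu$ and sets $G_t=\epsilon_tZ_k$ for $t\in I_k$. When $\eta_t\ge\eta_c/2$, this simply means using $Z_k,-Z_k,Z_k,\dots$ through the block.

To describe its limit, let $\Lambda_{t,s}=\prod_{s\le r<t}(I-h_rK)$ and

$$\alpha_k=\sum_{t\in I_k}h_t\sigma_t,\qquad\beta_k=\sum_{t\in I_k}h_t\sigma_t^2,\qquad\Theta_k^2=\alpha_k^2+\beta_k,$$

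$$Q_k=\beta_kI-\sum_{\substack{s,t\in I_k\\ s<t}}h_sh_t\sigma_s\sigma_t\epsilon_s\epsilon_t\,K\Lambda_{t,s+1},\qquad R_k=\mathbb E[Z_kQ_kZ_k^{\mathsf T}].$$

On the set of interpolators, block $k$ acts to leading order like the penalty $\operatorname{tr}(WR_kW^{\mathsf T})$. The proxy losses account only for the term $\beta_kI$ in $Q_k$.

**Theorem 3.3.** *Let the schedule be annealed with $\mathcal S=\infty$, and let $Z_k$ be i.i.d. with a regular law. Let*
$$X_t=X+\sigma_t(F+\epsilon_tZ_k)\qquad(t\in I_k),$$
*where $F$ is deterministic, and either $F=0$ or $\sigma_t$ is non-increasing. Suppose that*
$$W^\dagger X=Y\qquad\text{and}\qquad\|W^\dagger R_kP\|=o(\Theta_k^2).$$
*Then $\mathbb E\|W_t-W^\dagger\|_F^2\to0$ for any starting time and any initial weights.*

Theorem 3.1(b) is the case in which $F$, $Y$ and $W^\dagger$ all vanish.

## 4 Special Case: Additive Gaussian Noise

In this section every $G_t$ is standard Gaussian. All couplings then have the same proxy losses $\frac1N\|Y-WX\|_F^2+\sigma_t^2\|W\|_F^2$, whose minimizers tend to $W_{\min}=YK^{-1}X^{\mathsf T}$.

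Before stating the results, we explain the resonance informally for a constant schedule. Independent noise pulls $W_tP$ toward zero because the residual contains a term of size $\sigma$ correlated with the current $G_t$. Near $\eta_c$, the top mode changes sign at each step and remembers about $1/\delta$ steps. Alternating noise adds up coherently in that mode, so the correlated part of the residual has size $\sigma/\delta$. The pull therefore grows from $\eta\sigma^2$ to $\eta\sigma^2/\delta$.

### 4.1 Attainable limits and noise schedules

Call a deterministic matrix $W^\dagger$ **attainable** if some coupling gives $W_t\to W^\dagger$ in probability for every $W_0$.

**Theorem 4.1.** *Let the schedule be annealed.*

*(a) If $\mathcal S<\infty$, no matrix is attainable.*

*(b) If $\mathcal S=\infty$, the resonant coupling attains $W_{\min}$. If also $\sigma_t$ is non-increasing, the set of attainable matrices is exactly*
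$$\{W:\ WX=Y,\ \operatorname{rank}W=\operatorname{rank}Y\}.$$

For one output and $Y\neq0$, this set consists of all interpolators. The result applies in particular to the power law schedules of [HS21].

We next leave the learning rate free and ask how quickly the noise may be removed.

**Theorem 4.2.** *Let $0<\sigma_t\to0$. There are learning rates $\eta_t\in(0,\eta_c)$ for which $W_{\min}$ is attainable if and only if $\sum\sigma_t=\infty$. With independent draws and learning rates in this range, $\sum\sigma_t^2=\infty$ is necessary.*

For example, $\sigma_t=(2+t)^{-3/4}$ and $\delta_t=(2+t)^{-1/2}$ lead to $W_{\min}$ under the resonant coupling. Since $\sum\eta_t\sigma_t^2<\infty$, even exact gradient descent on the proxy losses fails to forget under this schedule.

### 4.2 Optimal rates of convergence to $W_{\min}$

For decaying learning rates we use a different coupling, which does not depend on the data. Choose orthogonal matrices $\Gamma_0,\dots,\Gamma_{m-1}$ with

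$$\sum_j\Gamma_j=0,\qquad\sum_j\Gamma_jA\Gamma_j^{\mathsf T}=\frac mn\operatorname{tr}(A)\,I\quad\text{for all }A. \tag{4.1}$$

One can take $m<4n^2$. Choose a Hadamard matrix of order in $[n,2n)$, form a diagonal matrix from the first $n$ entries of each row, and multiply these on the left by all cyclic shifts and both signs.

The **orbit coupling** is $G_{km+j}=O_k\Gamma_jZ_k$ for $0\le j<m$. Here the $Z_k$ are standard Gaussian, the $O_k$ are Haar orthogonal, and all are independent.

**Theorem 4.3.** *Let $Y\ne0$ and $\mathcal E_t=(\mathbb E\|W_t-W_{\min}\|_F^2)^{1/2}$.*

*(a) Let $\eta_t=\eta_0(1+t)^{-x}$ and $\sigma_t^2=\sigma_0^2(1+t)^{-y}$ with $\eta_0,\sigma_0,x,y>0$. Assume either $x+y<1$, or $x+y=1$ and $\eta_0\sigma_0^2>\frac13$. Put*
$$g=\min\{y,\ x+y/2\}.$$
*For every $W_0$, the orbit coupling has $\mathcal E_t=O(t^{-g})$, and every coupling has $\limsup t^g\mathcal E_t>0$. In particular, $x=\frac13$, $y=\frac23$ gives $\mathcal E_t=O(t^{-2/3})$.*

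*(b) Let $\eta_t,\sigma_t$ be any positive sequences that decrease monotonically to zero. If $g>\frac23$, no coupling has $\mathcal E_t=O(t^{-g})$ for every $W_0$.*

*(c) With independent draws, $\limsup t^{1/2}\mathcal E_t>0$ for all positive deterministic $\eta_t,\sigma_t$.*

Part (c) is an elementary baseline. It shows that the exponent $\frac23$ cannot be reached by a sharper analysis of independent noise. For comparison, the exponent proved in [HS21] is $\min\{y,x/2\}-\varepsilon$, in probability.

## 5 Special Case: Multiplicative Jitter

For $G=\Delta X$, the proxy loss adds the penalty $\frac{\sigma_t^2}{N}\sum_j(XX^{\mathsf T})_{jj}|W_{\cdot j}|^2$. Its minimizers tend to the interpolator that minimizes this weighted norm. Under resonance, only the top principal component contributes to the weights.

**Theorem 5.1.** *Suppose $\lambda_1$ is simple and $f=Xv_1$ has no zero entry. Let $\sigma_t^2=(1+t)^{-y}$ and $\delta_t=\frac12(1+t)^{-x}$, where $0<2x<y\le1+x$. Under the resonant coupling, for every $W_0$, the weights converge in mean square to*
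$$\operatorname*{argmin}_{WX=Y}\ \sum_jf_j^2\,|W_{\cdot j}|^2 .$$

For example, let $X$ have columns $(2,2,2)^{\mathsf T}$ and $(1,-1,0)^{\mathsf T}$, and let $Y=(1,0)$. The proxy optima tend to $(4,4,5)/26$, but the weights tend to $(1,1,1)/6$.

## 6 Discussion and Limitations

The proxy losses do not determine whether augmented gradient descent forgets its initialization, where it converges, or how fast. For Gaussian noise we have found the exact threshold, the full set of limits and the best rate over all couplings.

Our results concern full-batch linear regression with linearly independent inputs, and they are asymptotic at fixed dimension. The gain in Theorem 4.2 requires learning rates approaching $\eta_c$, and hence accurate knowledge of $\lambda_1$. The lower bound in Theorem 4.3(b) is for mean square error and monotone schedules. The coupling that reaches a general interpolator depends on the target and has a component that is never redrawn, although Theorem 5.1 needs neither feature. We have not run experiments, and we do not know whether a similar resonance occurs in neural networks trained near the edge of stability.

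## Broader Impact

This work is theoretical. It indicates that checking the distribution of individual augmented batches does not suffice to audit what an augmentation pipeline does to a model.

## References

[B+22] K. Banman, L. Peet-Pare, N. Hegde, A. Fyshe, M. White. Resonance in weight space: covariate shift can drive divergence of SGD with momentum. ICLR 2022.

[B95] C. Bishop. Training with noise is equivalent to Tikhonov regularization. *Neural Computation*, 1995.

[C+19] D. Choi, A. Passos, C. Shallue, G. Dahl. Faster neural network training with data echoing. arXiv:1907.05550.

[C54] K. L. Chung. On a stochastic approximation method. *Ann. Math. Statist.*, 1954.

[FG17] M. Fält, P. Giselsson. Optimal convergence rates for generalized alternating projections. CDC 2017.

[G96] L. Grover. A fast quantum mechanical algorithm for database search. STOC 1996.

[HM56] J. Hammersley, K. Morton. A new Monte Carlo technique: antithetic variates. *Proc. Cambridge Philos. Soc.*, 1956.

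[HS21] B. Hanin, Y. Sun. How data augmentation affects optimization for linear regression. NeurIPS 2021. arXiv:2010.11171.

[HW55] P. Hartman, A. Wintner. Asymptotic integrations of linear differential equations. *Amer. J. Math.*, 1955.

[J24] K. Jordan. 94% on CIFAR-10 in 3.29 seconds on a single GPU. arXiv:2404.00498.

[KWD25] S. Kassing, S. Weissmann, L. Döring. Controlling the flow: stability and convergence for stochastic gradient descent with decaying regularization. arXiv:2505.11434.

[KY03] H. Kushner, G. Yin. *Stochastic Approximation and Recursive Algorithms and Applications*. Springer, 2003.

[L+22] C.-H. Lin, C. Kaushik, E. Dyer, V. Muthukumar. The good, the bad and the ugly sides of data augmentation. arXiv:2210.05021.

[LMD22] Y. Lu, S. Y. Meng, C. De Sa. A general analysis of example-selection for stochastic gradient descent. ICLR 2022.

[O+22] A. Orvieto, H. Kersting, F. Proske, F. Bach, A. Lucchi. Anticorrelated noise injection for improved generalization. ICML 2022.

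## A Analytic lemmas

### A.1 Notation

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. Positive constants $c,C$ are deterministic, may change from line to line, and never depend on $t$ or $k$.

The rows of $W_t$ evolve separately. Let $w_t\in\mathbb R^n$ and $b\in\mathbb R^N$ be corresponding transposed rows of $W_t$ and $Y$, and put $w_*=XK^{-1}b$. Then

$$w_{t+1}=w_t-h_tX_tr_t,\qquad r_t=X_t^{\mathsf T}w_t-b. \tag{A.1}$$

For $0<\eta_t<\eta_c$ we have $h_t\lambda_1=2(1-\delta_t)$ and $\kappa_t=\min\{h_t\lambda_1,2\delta_t\}$. Hence

$$h_t\lambda_1\delta_t\le\kappa_t\le2h_t\lambda_1\delta_t,\qquad\|I-h_tK\|\le1-\kappa_t\lambda_N/\lambda_1. \tag{A.2}$$

In particular, $\|\Lambda_{t,s}\|\le1$ and $\|\Lambda_{t_{k+1},t_k}\|\le\gamma:=e^{-\lambda_N/(2\lambda_1)}<1$. Minimality of the blocks gives

$$\sum_{t\in I_k}\kappa_t\le\tfrac32,\qquad\prod_{s<r<t}\rho_r\ge\tfrac12\quad\text{for }s<t\text{ in }I_k. \tag{A.3}$$

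### A.2 Schedules and blocks

**Lemma A.1.** *For an annealed schedule, all blocks are finite, $\Theta_k\to0$, and $\mathcal S<\infty$ if and only if $\sum\Theta_k^2<\infty$.*

*Proof.* For $s\ge1$ we have $\zeta_s>0$ and $\zeta_t\ge\zeta_s\prod_{s\le r<t}\rho_r$. So $\zeta_t\to0$ forces $\sum\kappa_t=\infty$, and the blocks are finite. Next,
$$\zeta_t=\lambda_1\sum_{s<t}h_s\sigma_s\prod_{s<r<t}\rho_r .$$
Expanding $\alpha_k^2$ and using (A.3) gives
$$\Theta_k^2\le C\sum_{t\in I_k}h_t\sigma_t(\sigma_t+\zeta_t)\le C\Theta_k\max_{t\in I_k}(\sigma_t+\zeta_t).$$
Thus $\Theta_k\to0$ and $\sum\Theta_k^2\le C\mathcal S$.

Conversely, if $s\in I_j$ and $t\in I_k$, the product is at most $e^{-(k-j-1)/2}$. Therefore
$$\mathcal S\le C\sum_k\beta_k+C\sum_{j\le k}e^{-(k-j)/2}\alpha_j\alpha_k\le C\sum_k\Theta_k^2.\qquad\square$$

*Proof of Proposition 3.2.* Let $\theta_t=\sigma_t/\delta_t$. By (A.2), $\sum\kappa_t=\infty$ and $\frac12\kappa_t\theta_t\le h_t\lambda_1\sigma_t\le\kappa_t\theta_t$. Hence $\zeta_{t+1}\le(1-\kappa_t)\zeta_t+\kappa_t\theta_t$, and $\theta_t\to0$ implies $\zeta_t\to0$.

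By convexity, $\zeta_{t+1}^2\le(1-\kappa_t)\zeta_t^2+\kappa_t\theta_t^2$. Summing gives $\sum\kappa_t\zeta_t^2\le\sum\kappa_t\theta_t^2$. By Cauchy-Schwarz and $\sigma_t\le\theta_t$,
$$\mathcal S\le C\sum\kappa_t\theta_t^2\le C\sum\eta_t\sigma_t^2/\delta_t.$$
The reverse inequality is immediate when $\inf\delta_t>0$. When $\theta_t$ is non-increasing, it follows from $\zeta_t\ge\frac12\theta_t(1-\prod_{r<t}\rho_r)\ge\frac12\kappa_0\theta_t$ for $t\ge1$. $\square$

**Lemma A.2.** *We have $c\,\Theta_k^2\,v_1v_1^{\mathsf T}\preceq Q_k\preceq C\Theta_k^2I$. Hence, for a regular law, $PR_kP\succeq c\,\Theta_k^2P$ and $\|R_k\|\le C\Theta_k^2$.*

*Proof.* The upper bound follows from $\|\Lambda_{t,s}\|\le1$. The matrix $Q_k$ is a polynomial $q(K)$. For an eigenvalue $\lambda$ of $K$, run the recursion for $\xi_t$ in (3.1) with $\lambda$ in place of $\lambda_1$, keeping the original signs. With $\varrho_t=\xi_t+\sigma_t\epsilon_t$, telescoping $\xi_{t+1}^2-\xi_t^2$ gives
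$$q(\lambda)=\sum_{t\in I_k}h_t\sigma_t\epsilon_t\varrho_t=\sum_{t\in I_k}h_t\Big(1-\frac{h_t\lambda}2\Big)\varrho_t^2+\frac{\xi_{\rm end}^2}{2\lambda}\ge0,$$
where $\xi_{\rm end}$ is the value after the last step of the block. It remains to show that
$$q(\lambda_1)=\beta_k+\sum_{t\in I_k}h_t\sigma_t|\xi_t|$$
is at least $c\Theta_k^2$.

Call a step large if $h_t\lambda_1\ge1$ and small otherwise, and split $\alpha_k=\alpha_++\alpha_-$ accordingly. On small steps $\kappa_t=h_t\lambda_1$, so Cauchy-Schwarz and (A.3) give
$$\lambda_1\alpha_-^2\le\tfrac32\beta_k\le\tfrac32q(\lambda_1).$$
By (3.1), $|\xi_{t+1}|\ge\rho_t|\xi_t|\pm h_t\lambda_1\sigma_t$, with the plus sign on large steps. Thus (A.3) yields
$$|\xi_t|\ge\frac{\lambda_1}2\sum_{\substack{t_k\le s<t\\ s\text{ large}}}h_s\sigma_s-\lambda_1\alpha_-.$$
Multiply by $h_t\sigma_t$, sum over large $t$, and use $\lambda_1\sum_{I_k} h_t^2\sigma_t^2\le2\beta_k$. This gives
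$$q(\lambda_1)\ge\tfrac14\lambda_1\alpha_+^2-\lambda_1\alpha_+\alpha_-\ge\tfrac18\lambda_1\alpha_+^2-2\lambda_1\alpha_-^2 .$$
So $\beta_k$, $\alpha_-^2$ and $\alpha_+^2$ are all at most $Cq(\lambda_1)$. $\square$

### A.3 Scalar recursions

**Lemma A.3.** *Let $V_k,\nu_k,B\ge0$ and $a_k\in[0,1]$. The recursions below need hold only for large $k$.*

*(i) If $V_{k+1}\le(1-a_k+\nu_k)V_k+Ba_k+\nu_k$, with $\sum a_k=\infty$ and $\sum\nu_k<\infty$, then $\limsup V_k\le B$.*

*(ii) If $V_{k+1}\le(1-a_k)V_k+Ba_kk^{-\beta}$ and $\liminf ka_k>\beta>0$, then $V_k=O(k^{-\beta})$.*

*Proof.* In (i), $x_k=(V_k-B)_+$ satisfies $x_{k+1}\le e^{\nu_k-a_k}x_k+(1+B)\nu_k$. Iterate and apply dominated convergence. In (ii), for all sufficiently large $A$ and $k$, the bound $V_k\le Ak^{-\beta}$ implies $V_{k+1}\le Ak^{-\beta}(1-\beta/k)\le A(k+1)^{-\beta}$. $\square$

## B Analysis of dependent augmentation

### B.1 A pathwise estimate

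For arbitrary matrices $X_t=X+E_t$, define
$$\widehat\Theta_k^2=\Big(\sum_{t\in I_k}h_t\|E_t\|\Big)^2+\sum_{t\in I_k}h_t\|E_t\|^2 .$$
If $\mathbb E\|E_t\|^2\le C\sigma_t^2$, then Minkowski's inequality gives $\mathbb E\widehat\Theta_k^2\le C\Theta_k^2$, whatever the dependence.

**Lemma B.1.** *Let $z_t=X^{\mathsf T}w_t-b$ and $M=|b|+|w_{t_k}|$. For $t_k\le t\le t_{k+1}$,*
$$|w_t|\le CM\exp(C\widehat\Theta_k^2). \tag{B.1}$$
*If $\widehat\Theta_k\le1$, then also*
$$|z_{t_{k+1}}|\le\gamma|z_{t_k}|+C\widehat\Theta_kM,\qquad|P(w_t-w_{t_k})|\le\widehat\Theta_k|z_{t_k}|+C\widehat\Theta_k^2M. \tag{B.2}$$

*Proof.* Write $w_{t+1}=w_t-h_tXz_t+f_t$, where
$$|f_t|\le Ch_t(\|E_t\|+\|E_t\|^2)(|b|+|w_t|). \tag{B.3}$$
The unperturbed step does not increase $|w_t-w_*|$. So $|b|+|w_t-w_*|$ grows by a factor of at most $1+Ch_t(\|E_t\|+\|E_t\|^2)$ at each step, which proves (B.1).

Iterating $z_{t+1}=(I-h_tK)z_t+X^{\mathsf T}f_t$ gives $|z_t-\Lambda_{t,t_k}z_{t_k}|\le C\widehat\Theta_kM$, and hence the first bound in (B.2). The second follows by summing $P(w_{t+1}-w_t)=-h_tPE_t(z_t+E_t^{\mathsf T}w_t)$. $\square$

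### B.2 Proof of Theorem 3.1(a)

Take $b=0$ and start at time $t_\ell$ from a unit vector $u\in V_\perp$. Then $w_t=\Phi_{t,t_\ell}u$ and $z_{t_\ell}=0$. Put $\tau^2=\sum_{k\ge\ell}\widehat\Theta_k^2$, and suppose $\tau\le\tau_0$ for a small constant $\tau_0\le1$.

Assume inductively that $|w_{t_j}|\le2$ for $\ell\le j\le k$. By (B.2), $|z_{t_{j+1}}|\le C\sum_{i=\ell}^j\gamma^{j-i}\widehat\Theta_i$ for these $j$. Young's convolution inequality gives
$$\sum_{j=\ell}^{k+1}|z_{t_j}|^2\le C\tau^2 .$$
The second bound in (B.2) and Cauchy-Schwarz then give $|Pw_t-u|\le C\tau^2$ for $t_\ell\le t\le t_{k+1}$. Hence $|w_{t_{k+1}}|\le1+C\tau\le2$, which closes the induction.

Thus $|Pw_t|\ge\frac12$ for all $t$ and all $u$ on the event $\{\tau\le\tau_0\}$. By Lemma A.1, $\mathbb E\tau^2\to0$ as $\ell\to\infty$, so this event has probability tending to one. $\square$

### B.3 Proof of Theorem 3.3

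**Coordinates.** Let $\bar X_t=X+\sigma_tF$, and let $\bar P_t$ be the orthogonal projection onto $\ker\bar X_t^{\mathsf T}$. Put $d_t=|\sigma_{t+1}-\sigma_t|\,\|F\|$ and $\nu_k=\sum_{I_k}d_t$. By assumption, $\sum\nu_k<\infty$. Since $X$ has full column rank, for large $t$ we have
$$\|\bar P_t-P\|\le C\sigma_t,\qquad\|\bar P_{t+1}-\bar P_t\|\le Cd_t .$$
Let $w^\dagger$ be the relevant transposed row of $W^\dagger$. In this proof we set
$$z_t=\bar X_t^{\mathsf T}w_t-b,\qquad u_t=\bar P_t(w_t-w^\dagger).$$
Since $\bar X_t^{\mathsf T}(w_t-w^\dagger)=z_t-\sigma_tF^{\mathsf T}w^\dagger$,
$$|w_t-w^\dagger-u_t|\le C(|z_t|+\sigma_t). \tag{B.4}$$

**Expansion over one block.** Fix a large $k$ and drop it from $Z_k,\Theta_k,\nu_k$. Write $z,u$ for the values at time $t_k$, and put
$$\widehat w=w^\dagger+u,\qquad M=1+|u|+|z|,\qquad\omega=\Theta+\nu+\sup_{t\ge t_k}\sigma_t,\qquad D=|z|+\omega M.$$
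Note that $\omega\to0$ as $k\to\infty$. Write $O_*(a)$ for a quantity of norm at most
$$a\cdot C(1+\|Z\|)^C\exp(C\Theta^2\|Z\|^2).$$
The factor multiplying $a$ is independent of $(u,z)$. Its second moment is bounded for large $k$, because $\Theta\to0$.

By (B.1), $w_t$ and $r_t=z_t+\sigma_t\epsilon_tZ^{\mathsf T}w_t$ are $O_*(M)$ in the block. Using $\bar X_t^{\mathsf T}X_t=K+O_*(\sigma_t)$ and $\bar P_t\bar X_t=0$ in (A.1), we get
$$z_{t+1}=(I-h_tK)z_t-h_t\sigma_t\epsilon_tKZ^{\mathsf T}w_t+O_*(h_t\sigma_t|r_t|+d_tM), \tag{B.5}$$
$$u_{t+1}=u_t-h_t\sigma_t\epsilon_t\bar P_tZr_t+O_*(d_tM). \tag{B.6}$$
Summing these gives, for $t_k\le t\le t_{k+1}$,
$$z_t=\Lambda_{t,t_k}z+O_*((\Theta+\nu)M),\qquad u_t=u+O_*((\Theta+\nu)M). \tag{B.7}$$
Together with (B.4), this shows
$$r_t=O_*(D),\qquad w_t=\widehat w+O_*(D). \tag{B.8}$$
Substituting (B.8) back into (B.5) yields
$$r_t=\Lambda_{t,t_k}z+\Big(\sigma_t\epsilon_tI-\sum_{t_k\le s<t}h_s\sigma_s\epsilon_sK\Lambda_{t,s+1}\Big)Z^{\mathsf T}\widehat w+O_*\big((\sigma_t+\Theta)D+\nu M\big).$$
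Insert this in (B.6) and sum over the block. Replacing $\bar P_t$ by $P$ in the terms containing $\widehat w$ costs $O_*(\omega\Theta^2M)$. We obtain
$$u_{t_{k+1}}=u+L-PZQ_kZ^{\mathsf T}\widehat w+O_*(\Theta^2D+\nu M), \tag{B.9}$$
where $L=-\sum_{t\in I_k}h_t\sigma_t\epsilon_t\bar P_tZ\Lambda_{t,t_k}z$. The term $L$ is $O_*(\Theta|z|)$. It is linear in $Z$, so it has conditional mean zero.

**Second moments.** By Lemma A.2, the hypothesis on $W^\dagger$, and the bound $|u-Pu|\le C\omega|u|$,
$$u^{\mathsf T}PR_k\widehat w\ge c\Theta^2|u|^2-o(\Theta^2)M^2 .$$
Square (B.9) and average over $Z$. This gives
$$\mathbb E_Z|u_{t_{k+1}}|^2\le(1-2c\Theta^2)|u|^2+C\Theta^2(|u||z|+|z|^2)+(o(\Theta^2)+C\nu)M^2 .$$
Let $U_k=\mathbb E|u_{t_k}|^2$ and $J_k=\mathbb E|z_{t_k}|^2$. These are finite, since $w_t$ is a polynomial in the draws. Applying Young's inequality to the last display and to (B.7), we find
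$$U_{k+1}\le(1-c\Theta_k^2)U_k+C\Theta_k^2J_k+(o(\Theta_k^2)+C\nu_k)(1+U_k+J_k),$$
$$J_{k+1}\le\gamma J_k+C(\Theta_k^2+\nu_k)(1+U_k+J_k). \tag{B.10}$$

Now fix these values of $c$ and $C$. Take $0<\varepsilon<c/(4C)$ and let $V_k=U_k+\varepsilon J_k$. For large $k$,
$$V_{k+1}\le\Big(1-\frac c2\Theta_k^2+C_\varepsilon\nu_k\Big)V_k+2C\varepsilon\Theta_k^2+C_\varepsilon\nu_k .$$
Since $\sum\Theta_k^2=\infty$, Lemma A.3(i) gives $\limsup V_k\le4C\varepsilon/c$. As $\varepsilon$ is arbitrary, $U_k\to0$ and $J_k$ is bounded. Then (B.10) gives $J_k\to0$, and (B.8) extends the convergence to all times. $\square$

## C Analysis of noising augmentations

We use the following observation throughout. For Gaussian $G_t$, $\det(I-h_tX_tX_t^{\mathsf T})$ is a nonzero polynomial in $G_t$, so every step is almost surely invertible. If $W_t$ has the same limit in probability for all $W_0$, then $\Phi_{t,0}\to0$ in probability, and so does $\Phi_{t,s}=\Phi_{t,0}\Phi_{s,0}^{-1}$. Thus *a coupling that attains a limit forgets*.

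### C.1 Proof of Theorem 4.1

Part (a) follows from this observation and Theorem 3.1(a). For standard Gaussian $Z_k$ we have $R_k=\operatorname{tr}(Q_k)I$. Since $W_{\min}P=0$, Theorem 3.3 with $F=0$ shows that the resonant coupling attains $W_{\min}$.

Suppose $W^\dagger$ is attainable. Since $\widehat\Theta_k\to0$ in probability, passing to the limit in (B.2) gives $|X^{\mathsf T}w^\dagger-b|\le\gamma|X^{\mathsf T}w^\dagger-b|$. So $W^\dagger X=Y$. If $W_0=0$, the columns of $W_t$ stay in the column space of $Y$. Hence $\operatorname{rank}W^\dagger=\operatorname{rank}Y$.

Conversely, suppose these two conditions hold. Then $W^\dagger=YA_0$ for some $A_0$. The matrix $A=K^{-1}X^{\mathsf T}+A_0P$ satisfies $AX=I$ and $YA=W^\dagger$. Define
$$\Sigma=c\,\big(XX^{\mathsf T}+(I-XA)(I-XA)^{\mathsf T}\big).$$
This matrix is positive definite, and we choose $c$ so that $\Sigma\preceq I$. Since $A(I-XA)=0$, we have $W^\dagger\Sigma P=cYX^{\mathsf T}P=0$.

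Take independent standard Gaussian matrices $G',G_0'',G_1'',\dots$ and set
$$G_t=(I-\Sigma)^{1/2}G'+\epsilon_t\Sigma^{1/2}G_k''\qquad(t\in I_k).$$
Every $G_t$ is standard Gaussian. Conditionally on $G'$, Theorem 3.3 applies with $F=(I-\Sigma)^{1/2}G'$ and $R_k=\operatorname{tr}(Q_k)\Sigma$. Averaging the conditional probabilities over $G'$ gives $W_t\to W^\dagger$ in probability. $\square$

### C.2 Proof of Theorem 4.2

Suppose $\sum\sigma_t=\infty$, and put
$$\theta_t=2\sup_{s\ge t}\sigma_s+\Big(\sum_{s\le t}\sigma_s\Big)^{-1},\qquad\delta_t=\sigma_t/\theta_t<\tfrac12 .$$
Then $\theta_t$ decreases to zero and $\sum\eta_t\delta_t=\infty$. By the Abel-Dini theorem,
$$\sum_t\frac{\sigma_t^2}{\delta_t}\ge\sum_t\frac{\sigma_t}{\sum_{s\le t}\sigma_s}=\infty .$$
Proposition 3.2 and Theorem 4.1 show that $W_{\min}$ is attainable.

For the converses, take a unit vector $u\in V_\perp$, and put $w_t=\Phi_{t,s}u$ and $e_t=w_t-u$. By (B.3),
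$$1+|e_{t+1}|\le\big(1+Ch_t(\|E_t\|+\|E_t\|^2)\big)(1+|e_t|).$$
If $\sum h_t\sigma_t<\infty$, it follows that $\sup_{t\ge s}|e_t|\to0$ in probability as $s\to\infty$. So no coupling forgets in this case, which includes $\sum\sigma_t<\infty$.

For independent draws, $e_{t+1}$ has conditional mean $(I-h_tXX^{\mathsf T})e_t-Nh_t\sigma_t^2w_t$ and conditional variance at most $C\sigma_t^2|w_t|^2$. Hence
$$1+\mathbb E|e_{t+1}|^2\le(1+C\sigma_t^2)(1+\mathbb E|e_t|^2).$$
The same conclusion therefore holds when $\sum\sigma_t^2<\infty$. $\square$

### C.3 Proof of Theorem 4.3: the upper bound

Here the blocks are $[km,(k+1)m)$. Each $G_t$ is standard Gaussian. By (4.1), on block $k$,
$$\sum_tG_t=0,\qquad\sum_tG_tG_t^{\mathsf T}=m\chi I,\qquad\chi:=\|Z_k\|_F^2/n,\qquad\mathbb E\chi=N. \tag{C.1}$$
Fix a large $k$. Let $h,\sigma,w$ be the values at the start of the block, and let a superscript $+$ denote values at its end. Put
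$$z=X^{\mathsf T}w-b,\qquad u=Pw,\qquad M=1+|u|+|z|,\qquad D=|z|+\sigma M,$$
$$a=mNh\sigma^2,\qquad\psi=\sigma^2+h\sigma\asymp k^{-g}.$$
Now $O_*$ hides a fixed polynomial in $\|Z_k\|$.

Since $x<1$, we have $h_t=h+O(h^2)$ and $\sigma_t=\sigma+O(h\sigma)$ in the block. Also $r_t=z+\sigma_tG_t^{\mathsf T}w+X_t^{\mathsf T}(w_t-w)$. Induction over the $m$ steps gives
$$w_t-w=O_*(hD),\qquad r_t=z+\sigma G_t^{\mathsf T}w+O_*(hD). \tag{C.2}$$
Sum (A.1), using (C.1) and $PX_t=\sigma_tPG_t$. We obtain
$$z^+=(I-mhK)z+O_*(h\sigma^2M+h^2D),\qquad u^+=(1-mh\sigma^2\chi)u+O_*(h^2\sigma D). \tag{C.3}$$

We control the mean of the last error term by symmetry. The reflection $T=I-2P$ satisfies $TX=X$. Replacing $(w,G_t)$ by $(Tw,TG_t)$ therefore changes $u^+$ to $-u^+$. Because $O_k$ is Haar, left multiplication by $T$ preserves the joint law of the block. So the affine map $w\mapsto\mathbb E[u^+\mid w]$ vanishes on the range of $X$, and is thus a linear function of $u$ alone. Evaluating (C.3) at $w=w_*+u$ with $|u|=1$ shows that this linear map has norm at most $1-a+Ch^2\sigma^2$.

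By (C.3), the conditional variance of $u^+$ is at most $C(a^2|u|^2+h^4\sigma^2D^2)$. With $U=\mathbb E|u|^2$ and $J=\mathbb E|z|^2$, we conclude that
$$U^+\le\big(1-(2-o(1))a\big)U+Ca(J+\psi^2),\qquad J^+\le(1-ch)J+Ch\psi^2(1+U). \tag{C.4}$$

Since $a=o(h)$ and $h\psi^2=o(a)$, adding these gives $U^++J^+\le(1-a)(U+J)+o(a)$. So $U$ is bounded. As $kh\to\infty$, Lemma A.3(ii) gives $J=O(k^{-2g})$.

Finally, $g\le\frac23(x+y)\le\frac23$, while our assumptions give $\liminf2ka>\frac43$. A second application of Lemma A.3(ii) gives $U=O(k^{-2g})$. By (C.2), the rate also holds inside the blocks. $\square$

### C.4 Proof of Theorem 4.3: the lower bounds

Choose a row with $w_*\ne0$ and let $e_t=w_t-w_*$. Then
$$e_{t+1}-e_t=-h_tX_tX_t^{\mathsf T}e_t-h_t\sigma_tX_tG_t^{\mathsf T}w_*. \tag{C.5}$$
Assume $\eta_t,\sigma_t$ decrease to zero. For any coupling, Cauchy-Schwarz gives $\mathbb E|X_tX_t^{\mathsf T}e_t|\le C\mathcal E_t$. The law of $G_t$ alone gives $\mathbb E[X_tG_t^{\mathsf T}w_*]=N\sigma_tw_*$, and $\mathbb E|X_tG_t^{\mathsf T}w_*|\ge c$ for large $t$.

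First take expected norms in (C.5). Then, separately, take expectations and sum over $[t,2t)$. With $H_t=\sum_{s=t}^{2t-1}h_s$, we get for large $t$
$$h_t\sigma_t\le C(\mathcal E_t+\mathcal E_{t+1}),\qquad H_t\sigma_{2t}^2\le C(1+H_t)\max_{t\le s\le2t}\mathcal E_s. \tag{C.6}$$

**Part (a).** Here $H_t\to\infty$ and $h_t\sigma_t+\sigma_t^2\asymp t^{-g}$. So (C.6) excludes $\mathcal E_t=o(t^{-g})$.

**Part (b).** Suppose $\mathcal E_t=O(t^{-g})$ for every $W_0$, with $g>\frac23$. Then the coupling forgets. Put $B_t=\sum_{s=2t}^{4t-1}h_s\sigma_s^2$.

If $H_t\le1$, monotonicity and (C.6) give $B_t\le2H_t\sigma_{2t}^2\le Ct^{-g}$. If $H_t>1$, then $\sigma_s\le Ct^{-g/2}$ and $h_s\sigma_s\le Ct^{-g}$ for $s\ge2t$, so $B_t\le Ct^{1-3g/2}$. Summing over powers of two gives $\sum\eta_t\sigma_t^2<\infty$.

Discard finitely many steps so that $\eta_t\le\eta_c/2$. If $\sum\eta_t=\infty$, Proposition 3.2 and Theorem 3.1(a) show that the coupling does not forget. If $\sum\eta_t<\infty$, then $\sum h_t\sigma_t<\infty$, and §C.2 shows the same. Both cases are contradictions.

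**Part (c).** We may assume $\mathcal E_t\to0$, so that $\mathbb E|w_t|^2\ge c$ eventually. With $z_t=X^{\mathsf T}w_t-b$ and $a_t=Nh_t\sigma_t^2$,
$$Pw_{t+1}=(1-a_t)Pw_t-h_t\sigma_tPG_tz_t-h_t\sigma_t^2P(G_tG_t^{\mathsf T}-NI)w_t .$$
Given $w_t$, the last two terms are centered. They are orthogonal in $L^2$, since one is odd in $G_t$ and the other is even. Moreover,
$$\mathbb E|P(GG^{\mathsf T}-NI)w|^2=N\big((n-N)|w|^2+|Pw|^2\big).$$
Hence $U_t=\mathbb E|Pw_t|^2$ eventually satisfies
$$U_{t+1}\ge(1-a_t)^2U_t+ca_t^2\ge\frac{cU_t}{c+U_t}.$$
Thus eventually $U_t>0$ and $U_{t+1}^{-1}\le U_t^{-1}+c^{-1}$, which gives $U_t\ge c'/t$. $\square$

## D Analysis of multiplicative jitter

*Proof of Theorem 5.1.* The assumptions imply $x<1$. By Proposition 3.2, the schedule is annealed and $\mathcal S=\infty$. The law is regular, because $\mathbb E(u^{\mathsf T}Gv_1)^2=\sum_ju_j^2f_j^2$.

Since $\kappa_t=(1+t)^{-x}$, block $k$ has length $|I_k|\asymp t_k^x$, which tends to infinity and is $o(t_k)$. Therefore $\beta_k\asymp|I_k|\sigma_{t_k}^2$ and $\alpha_k^2\asymp|I_k|^2\sigma_{t_k}^2$. In particular, $\beta_k=o(\Theta_k^2)$.

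For $i\ge2$ we have $|1-h_t\lambda_i|\to|1-2\lambda_i/\lambda_1|<1$. So for some $\gamma_0<1$ and all large $k$, the corresponding eigenvalue of $Q_k$ is at most
$$\beta_k+C\sum_{\substack{s,t\in I_k\\ s<t}}\sigma_s\sigma_t\gamma_0^{\,t-s-1}\le C\beta_k .$$
Thus $Q_k=q_kv_1v_1^{\mathsf T}+o(\Theta_k^2)$, where $q_k=v_1^{\mathsf T}Q_kv_1$, and
$$R_k=\operatorname{diag}(XQ_kX^{\mathsf T})=q_k\operatorname{diag}(f_1^2,\dots,f_n^2)+o(\Theta_k^2).$$
The constrained minimizer $W^\dagger$ in the statement satisfies $W^\dagger\operatorname{diag}(f_1^2,\dots,f_n^2)P=0$. Hence $\|W^\dagger R_kP\|=o(\Theta_k^2)$, and Theorem 3.3 with $F=0$ completes the proof. $\square$
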